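# Sharp Condition Number and Measurement Bounds for Joint Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $J$ sensors observe an event governed by $K$ parameters, their concatenated signals trace out a $K$-dimensional *joint manifold*. Davenport, Hegde, Duarte and Baraniuk asserted that its condition number never exceeds that of the worst component. We show that this fails in general, and we replace it by a bound for arbitrary smooth alignments that is optimal up to an absolute constant. For isometric components our bound is attained, and it improves on theirs by a factor of at least $\sqrt J$. We then determine how many Gaussian projections are needed in the worst case to fuse the sensors' data. For alignments of bounded distortion, the answer is a weighted average of the complexities of the individual sensors, up to a constant factor. It can be smaller by a factor of order $J$ than the best general bound in terms of the volume and condition number of the joint manifold.

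## 1 Introduction

A family of high-dimensional signals that depends smoothly on a few parameters forms a low-dimensional manifold. How well such signals can be denoised, learned or compressed depends on the *condition number* $1/\tau$ of the manifold, which limits both its curvature and how closely it can return to itself.

A network of $J$ sensors produces $J$ such manifolds with a common parameter space. Davenport, Hegde, Duarte and Baraniuk [1, 2] modeled the concatenated signals as a *joint manifold*, with condition number $1/\tau^*$. Their central result [1, Theorem 2.2] states that
$$\tau^*\ge\min_j\tau_j \tag{1}$$
whenever the components are aligned by diffeomorphisms. They combined (1) with a random projection theorem [1, Theorem 4.1] to conclude that the data can be fused using a number of measurements logarithmic in $J$, in the ambient dimension, and in the worst condition number.

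In this work we find the sharp form of both conclusions. Inequality (1) turns out to be false, even for two circles. We prove a replacement that accounts for how the alignment bends and stretches, and show that it is optimal up to a factor of 11. For isometric components it reads
$$\tau^*\ge\frac{J}{\sqrt{\sum_j\tau_j^{-2}}}\ge\sqrt J\,\min_j\tau_j, \tag{2}$$
and the first inequality is attained for every choice of the $\tau_j$. We also give matching upper and lower bounds on the number of fused Gaussian measurements. For isometric components and distortion $\epsilon$, this number is of order
$$\frac1{\epsilon^2J}\Big(\sum_{i=1}^J\sqrt{h_{(i)}/i}\Big)^2\le\frac{4h_{(1)}}{\epsilon^2},$$
where $h_{(1)}\ge\dots\ge h_{(J)}$ are the complexities of the individual sensors, defined in Section 4.

Related prior work concerns a single manifold. Federer [3] introduced $\tau$ as the *reach* and bounded its change under ambient diffeomorphisms; see also Eftekhari and Wakin [7]. We rely on the metric characterization of reach due to Boissonnat, Lieutier and Wintraecken [5], and on the distinction between curvature and bottlenecks drawn by Aamari et al. [6]. The projection theorem of Baraniuk and Wakin [8] was freed of the ambient dimension and further sharpened in [9, 10, 11, 12]. The strongest published version we know in terms of volume and reach is that of Iwen, Schmidt and Tavakoli [12], and lower bounds appear in [13]. Our measurement bound can improve on [12] by a factor of order $J$ even when [12] is supplied with the true value of $\tau^*$.

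Section 2 bounds the condition number and proves that the bound is sharp. Section 3 records consequences for estimation and learning. Section 4 treats random projections, and Section 5 discusses what remains open.

## 2 Conditioning of joint manifolds

Throughout, a *manifold* is a smooth, connected, $K$-dimensional submanifold without boundary that is closed as a subset of a Euclidean space. We write $d_{\mathcal M}$ for its geodesic distance and $\mathrm{II}$ for its second fundamental form. Logarithms are natural, and $1/\infty=0$.

**Definition 2.1** [3, 4]. The **reach** $\tau$ of $\mathcal M$ is the supremum of all $r$ such that every point at distance less than $r$ from $\mathcal M$ has a unique nearest point on $\mathcal M$. Equivalently, it is the supremum of the radii at which the open normal bundle is embedded. The **condition number** is $1/\tau$.

Nearest points on a Cartesian product are found factor by factor, so the reach of a product is the smallest reach of a factor.

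**Definition 2.2** [1]. Let $\mathcal M_j\subset\mathbb R^{N_j}$, $1\le j\le J$, be manifolds with reaches $\tau_j>0$. An **alignment** is a family of diffeomorphisms $\psi_j:\mathcal M_1\to\mathcal M_j$ with $\psi_1$ the identity. Its **joint manifold** is
$$\mathcal M^*=\{(\psi_1(x),\dots,\psi_J(x)):x\in\mathcal M_1\}\subset\mathbb R^{N^*},\qquad N^*=\sum_jN_j.$$

We write $p=(p_1,\dots,p_J)$ for points of $\mathcal M^*$ and $v=(v_1,\dots,v_J)$ for tangent vectors. We abbreviate $d_{\mathcal M_j}(p_j,q_j)$ to $d_j(p,q)$.

We first observe that the $\tau_j$ alone give no control of $\tau^*$.

**Proposition 2.1.** *Two unit circles admit alignments, arbitrarily $C^1$-close to the identity, for which $\tau^*$ is arbitrarily small.*

*Proof.* For an integer $n\ge2$, let $\psi_2(e^{\mathrm it})=e^{\mathrm i\theta(t)}$ with $\theta(t)=t+n^{-3/2}(1-\cos nt)$. Then $|\theta'-1|\le n^{-1/2}$, while $\theta'(0)=1$ and $\theta''(0)=\sqrt n$. At $t=0$ the curve $(t,\theta(t))$ has geodesic curvature $\sqrt{n/8}$ in the flat torus $S^1\times S^1$. Its curvature in $\mathbb R^4$ is at least this large, so $\tau^*\le\sqrt{8/n}$. ∎

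The proof of (1) in [1] splits each normal vector of $\mathcal M^*$ into normal vectors of the components. However, the normal space has dimension $N^*-K$, and the vectors that split form a subspace of dimension $N^*-JK$. The example bends in one of the remaining directions.

To obtain a correct bound we compare chords with circular arcs. For $s\ge0$, define
$$\varphi_r(s)=2r\sin\big(\min\{s/(2r),\pi/2\}\big),\qquad\varphi_\infty(s)=s.$$
This function is nondecreasing in both $r$ and $s$.

**Lemma 2.1** [5, Theorem 1]. *A manifold $\mathcal M$ has reach at least $r$ if and only if $\|p-q\|\ge\varphi_r(d_{\mathcal M}(p,q))$ for all $p,q\in\mathcal M$.*

In particular, a manifold of reach $\tau$ satisfies
$$\|p-q\|\ge\min\{\tfrac2\pi d_{\mathcal M}(p,q),\,2\tau\}. \tag{3}$$

**Lemma 2.2** [3, 4, 5]. *Suppose that $\mathcal M$ has reach $\tau>0$, and let $p,q\in\mathcal M$.*

1. *Every tangent vector satisfies $\|\mathrm{II}(v,v)\|\le\|v\|^2/\tau$.*
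2. *The distance from $q-p$ to $T_p\mathcal M$ is at most $\|p-q\|^2/(2\tau)$.*
3. *The largest principal angle between $T_p\mathcal M$ and $T_q\mathcal M$ is at most $d_{\mathcal M}(p,q)/\tau$.*

The next lemma is a form of the curvature–bottleneck alternative of [6]. Its proof is the classical chord comparison of Schur and Schwarz.

**Lemma 2.3.** *Let $0<r\le\rho<\infty$. Suppose that $\|\mathrm{II}(v,v)\|\le1/\rho$ for all unit tangent vectors of $\mathcal M$, and that $\|p-q\|\ge2r$ whenever $d_{\mathcal M}(p,q)\ge\pi\rho$. Then $\mathcal M$ has reach at least $r$.*

*Proof.* Let $\gamma:[0,s]\to\mathcal M$ be a shortest unit-speed geodesic from $p$ to $q$. If $s\ge\pi\rho$, then $\|p-q\|\ge2r\ge\varphi_r(s)$. Otherwise, since $\|\ddot\gamma\|\le1/\rho$,
$$\|p-q\|\ge\int_0^s\langle\dot\gamma(t),\dot\gamma(s/2)\rangle\,dt\ge\int_0^s\cos\frac{t-s/2}{\rho}\,dt=\varphi_\rho(s)\ge\varphi_r(s).$$
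Now apply Lemma 2.1. ∎

The following inequality lets us combine the components without loss.

**Lemma 2.4.** *Let $a_j\ge0$ and $a=\sum_ja_j>0$, and define $\sigma$ by $1/\sigma=a^{-1}(\sum_ja_j^2/\tau_j^2)^{1/2}$. Then for all $s\ge0$,*
$$\sum_j\varphi_{\tau_j}(\sqrt{a_j}\,s)^2\ge\varphi_\sigma(\sqrt a\,s)^2.$$

*Proof.* We have $\varphi_r(s)^2=s^2H(s^2/r^2)$, where $H(u)=4/u$ for $u\ge\pi^2$ and
$$H(u)=\frac{4\sin^2(\sqrt u/2)}u=2\int_0^1(1-t)\cos(t\sqrt u)\,dt\qquad(0\le u\le\pi^2).$$
The function $\cos\sqrt u$ has derivative $-\sin\sqrt u/(2\sqrt u)$, which increases on $[0,\pi^2]$. Hence both pieces of $H$ are convex. They have the same value and derivative at $\pi^2$, so $H$ is convex on $[0,\infty)$. Jensen's inequality with weights $a_j/a$ gives
$$\sum_ja_js^2H\Big(\frac{a_js^2}{\tau_j^2}\Big)\ge as^2H\Big(\frac{s^2}a\sum_j\frac{a_j^2}{\tau_j^2}\Big)=as^2H\Big(\frac{as^2}{\sigma^2}\Big).\qquad∎$$

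We describe an alignment by three numbers. Let $B$ be the second fundamental form of $\mathcal M^*$ as a submanifold of $\mathcal M_1\times\dots\times\mathcal M_J$. With $v$ ranging over all unit tangent vectors of $\mathcal M^*$, set
$$\lambda=\sup_v\Big(\sum_j\frac{\|v_j\|^4}{\tau_j^2}\Big)^{1/2},\qquad\kappa=\sup_v\|B(v,v)\|,\qquad\alpha=\sum_j\inf_v\|v_j\|^2.$$
Here $\lambda\le\max_j1/\tau_j$ is the conditioning inherited from the components, and $\kappa$ is the bending added by the alignment. The number $\alpha\le1$ measures how steadily the motion is shared among the sensors. For compact components we always have $\alpha>0$ and $\kappa<\infty$.

**Theorem 2.1.** *Every joint manifold with $\alpha>0$ and $\kappa<\infty$ satisfies*
$$\frac1{\tau^*}\le\max\left\{\frac\lambda\alpha,\ \sqrt{\frac{\lambda^2+\kappa^2}{\alpha}}\right\}. \tag{4}$$

*Proof.* The second fundamental form of $\mathcal M^*$ in $\mathbb R^{N^*}$ is
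$$\mathrm{II}^*(v,v)=B(v,v)+\big(\mathrm{II}_1(v_1,v_1),\dots,\mathrm{II}_J(v_J,v_J)\big).$$
The first term is tangent to the product and the second is normal to it. By Lemma 2.2, unit vectors satisfy $\|\mathrm{II}^*(v,v)\|\le1/\rho$, where $\rho=(\lambda^2+\kappa^2)^{-1/2}$. If $\rho=\infty$, then $\mathcal M^*$ is an affine subspace and we are done. Otherwise put
$$r=\min\{\alpha/\lambda,\sqrt\alpha\,\rho\}\le\rho.$$

Let $a_j=\inf_v\|v_j\|^2$ and $s=d_{\mathcal M^*}(p,q)$. Every curve from $p_j$ to $q_j$ lifts to a curve from $p$ to $q$, and its length is at least $\sqrt{a_j}$ times that of the lift. Thus $d_j(p,q)\ge\sqrt{a_j}\,s$. Lemmas 2.1 and 2.4 give
$$\|p-q\|^2\ge\sum_j\varphi_{\tau_j}(\sqrt{a_j}\,s)^2\ge\varphi_\sigma(\sqrt\alpha\,s)^2.$$
Since $\sum_ja_j^2/\tau_j^2\le\lambda^2$, we have $\sigma\ge\alpha/\lambda\ge r$. If $s\ge\pi\rho$, then $\sqrt\alpha\,s\ge\pi r$, and therefore $\|p-q\|\ge\varphi_r(\pi r)=2r$. Lemma 2.3 yields $\tau^*\ge r$. ∎

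**Corollary 2.1.** *If each $\psi_j$ multiplies lengths by a constant $c_j$, then*
$$\tau^*\ge\frac{\sum_jc_j^2}{\sqrt{\sum_jc_j^4/\tau_j^2}}.$$
*In particular, (2) holds when the $\psi_j$ are isometries.*

*Proof.* Unit tangent vectors satisfy $\|v_j\|^2=c_j^2/\sum_kc_k^2$, which determines $\lambda$ and gives $\alpha=1$. Each projection $\mathcal M^*\to\mathcal M_j$ scales the metric by a constant and so preserves geodesics. Hence $\kappa=0$. ∎

The growth with $\sqrt J$ persists for other alignments. Let $L\ge1$ be the smallest number such that $\|v_j\|\le L\|v_k\|$ for all $j,k$ and all tangent vectors of $\mathcal M^*$. Then also $d_j\le Ld_k$. Let $\beta_j$ be the supremum of the norm of the covariant acceleration of $\psi_j\circ\gamma$ in $\mathcal M_j$, over unit-speed geodesics $\gamma$ of $\mathcal M_1$. For isometries, $L=1$ and $\beta_j=0$.

For a nonempty set $S$ of sensors, let $\mathcal M_S=\{(p_j)_{j\in S}:p\in\mathcal M^*\}$. This is again a joint manifold, and we denote its reach by $\tau_S$.

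**Corollary 2.2.** *If $L$ and the $\beta_j$ are finite and $|S|=m$, then*
$$\frac1{\tau_S}\le\frac{L^4}m\Big(\sum_{j\in S}(\tau_j^{-2}+\beta_j^2)\Big)^{1/2}.$$

*Proof.* Extend a unit tangent vector $v$ of $\mathcal M_S$ to a tangent vector of $\mathcal M^*$. All $J$ blocks satisfy $1/(L^2m)\le\|v_k\|^2\le L^2/m$. The parameters of $\mathcal M_S$ therefore satisfy $\alpha\ge L^{-2}$ and $\lambda^2\le L^4m^{-2}\sum_S\tau_j^{-2}$.

Let $\gamma$ be the geodesic of $\mathcal M_1$ with initial velocity $v_1$. Then $B(v,v)$ is the normal component of the covariant acceleration of $(\psi_j\circ\gamma)_{j\in S}$. The $j$th block of this acceleration has norm at most $\beta_j\|v_1\|^2$, so $\kappa^2\le L^4m^{-2}\sum_S\beta_j^2$. Finally, the right side of (4) is at most $\sqrt{\lambda^2+\kappa^2}/\alpha$. ∎

In particular, (1) does hold once $J\ge L^8\max_j(1+\beta_j^2\tau_j^2)$. We next show that (2) and (4) are sharp.

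**Theorem 2.2.**

1. *For every $K$ and all $\tau_1,\dots,\tau_J\in(0,\infty)$, there are compact, isometrically aligned components with these reaches and with $\tau^*=J(\sum_j\tau_j^{-2})^{-1/2}$.*
2. *Fix $0<\alpha_0<1$ and $\lambda_0,\kappa_0\ge0$. Let $W$ be the supremum of $1/\tau^*$ over all joint manifolds, with any $J$ and $K$, for which $\alpha\ge\alpha_0$, $\lambda\le\lambda_0$ and $\kappa\le\kappa_0$. Then*
$$W\ge\max\Big\{\frac{\lambda_0}{\alpha_0},\ \frac{\kappa_0}{10\sqrt{\alpha_0}}\Big\}.$$

*Consequently, (4) gives the exact worst case whenever its first term is the larger, and it is always within a factor of 11 of the worst case.*

*Proof.* An ellipse with semiaxes $a\ge b$ has reach $b^2/a$, which is its radius of curvature at an end of the major axis. With $b^2/a=\tau_j$ fixed, its perimeter takes every value in $[2\pi\tau_j,\infty)$. Choose $J$ such ellipses with a common perimeter, and align them by arc length starting from an end of the major axis. At that point the joint curve has speed $\sqrt J$ and normal acceleration $(\sum_j\tau_j^{-2})^{1/2}$. Lemma 2.2 and (2) give the first claim for $K=1$. For $K>1$, take the product of each ellipse with a $(K-1)$-sphere of radius $\max_j\tau_j$.

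For the second claim, note that a dilation fixes $\alpha$ and scales $\lambda$, $\kappa$ and $1/\tau^*$ by a common factor. Note also that, by (3),
$$d_{\mathcal M^*}(p,q)>\tfrac\pi2\|p-q\|\quad\Longrightarrow\quad\tau^*\le\tfrac12\|p-q\|. \tag{5}$$

*The term $\lambda_0/\alpha_0$.* Choose $s>0$ with $s^2/(s^2+2)=\alpha_0$. For large $R$, define $R'$ by $R'^2+\pi^{-2}=R^2+R^{-2}$. Parameterize three components by $(x,y)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R$:
$$f_1=s\,(Re^{\mathrm ix},R'e^{\mathrm iy},y/\pi),\qquad f_2=(Re^{\mathrm i(x+y)},y/R),\qquad f_3=(Re^{\mathrm i(x-y)},y/R).$$
Put $g_0=R^2dx^2+(R^2+R^{-2})dy^2$. The metric induced by $f_1$ is $s^2g_0$, and those induced by $f_2$ and $f_3$ sum to $2g_0$. Thus $\|v_1\|^2=\alpha_0$ for every unit tangent vector, and $\alpha\ge\alpha_0$. All these metrics have constant coefficients, so they share their geodesics and $\kappa=0$.

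The second and third components are round cylinders of reach $R$. The helix $(R'e^{\mathrm iy},y/\pi)$ has speed $\rho=(R'^2+\pi^{-2})^{1/2}$ and curvature at most $1/\rho$. Its points at geodesic distance at least $\pi\rho$ have squared Euclidean distance at least
$$\inf_{y\ge\pi}\big(4R'^2\sin^2(y/2)+y^2/\pi^2\big)=4-o(1)\qquad(R\to\infty).$$
Lemma 2.3 gives $\tau_1\ge s-o(1)$, and so $0<\lambda\le\alpha_0/s+o(1)$.

On $\mathcal M^*$, the parameters $(0,0)$ and $(0,2\pi)$ give points at Euclidean distance $2s+o(1)$ and geodesic distance at least $2\pi R$. By (5), $\tau^*\le s+o(1)$. Hence $\lambda\tau^*\le\alpha_0+o(1)$, and dilating gives $W\ge\lambda_0/\alpha_0$.

*The term $\kappa_0/(10\sqrt{\alpha_0})$.* Suppose first that $\alpha_0\le1/100$. Put $\eta=\sqrt{3\alpha_0}$ and parameterize three planes by
$$f_j(x,y)=\big(\eta x,\ y+\cos(x+2\pi j/3)\big),\qquad j=1,2,3.$$
Then $\lambda=0$, and the joint metric is $(3\eta^2+\frac32)dx^2+3dy^2\le3(dx^2+dy^2)$. Each $Df_j$ has determinant $\eta$ and norm at most $\sqrt3$, so its least singular value is at least $\eta/\sqrt3$. Hence $\alpha\ge\eta^2/3=\alpha_0$.

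The only nonzero second derivative of $(f_1,f_2,f_3)$ is the one in $x$, which has norm $\sqrt{3/2}$. Hence $\kappa\le1$. The parameters $(0,0)$ and $(2\pi,0)$ give points at Euclidean distance $6\pi\sqrt{\alpha_0}$ and geodesic distance at least $2\pi$. By (5), $\tau^*\le3\pi\sqrt{\alpha_0}<10\sqrt{\alpha_0}$, and we dilate.

If $\alpha_0>1/100$, align two lines by $t\mapsto t+\eta\sin t$. For small $\eta>0$ we have $\alpha\ge\alpha_0$, $\lambda=0$ and $1/\tau^*\ge\kappa>0$. Dilating gives $W\ge\kappa_0\ge\kappa_0/(10\sqrt{\alpha_0})$.

The final assertion follows because $(\lambda_0^2+\kappa_0^2)/\alpha_0\le101W^2$. ∎

As an example, the cylinders $f_2$ and $f_3$ by themselves have reach $R$ and $\kappa=0$, yet (5) gives $\tau^*\le\sqrt2\pi/R$ for large $R$. Thus (1) can also fail for an alignment that adds no bending.

## 3 Joint conditioning in signal processing

The norm of the concatenated noise grows like $\sqrt J$. A bound such as (1) therefore guarantees a noise tolerance per sensor that shrinks as sensors are added. Inequality (2) removes this loss.

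**Corollary 3.1.** *Suppose that the components are compact and isometrically aligned, and put $\bar\tau=(J^{-1}\sum_j\tau_j^{-2})^{-1/2}$.*

1. *Let $y=x+n$ with $x\in\mathcal M^*$ and $\sigma=\|n\|/\sqrt J<\bar\tau$. Then $y$ has a unique nearest point $\hat x\in\mathcal M^*$, and $d_1(\hat x,x)\le\pi\sigma$.*
2. *All distinct $p,q\in\mathcal M^*$ satisfy*
$$\frac{\|p-q\|}{d_{\mathcal M^*}(p,q)}\ge1-\frac{d_1(p,q)^2}{24\bar\tau^2}.$$

*Proof.* We have $\tau^*\ge\sqrt J\bar\tau$ and $d_{\mathcal M^*}=\sqrt Jd_1$. In the first claim, $\|n\|<\tau^*$ gives uniqueness. Moreover $\|\hat x-x\|\le2\|n\|<2\tau^*$, so (3) gives the error bound. The second claim follows from Lemma 2.1 and $\varphi_r(s)\ge s-s^3/(24r^2)$. ∎

The ratio in the second claim governs the accuracy of the edge lengths used by Isomap [1, Section 3.2].

## 4 Joint manifolds for optimal dimensionality reduction

From now on the components are compact, and $C,c$ denote positive absolute constants that may change from line to line. In the fusion scheme of [1], sensor $j$ computes $\Phi_jx_j$ and the network adds the results. This applies the $M\times N^*$ matrix $\Phi=[\Phi_1\ \cdots\ \Phi_J]$ to $\mathcal M^*$. We call $\Phi$ *Gaussian* if its entries are independent $N(0,1/M)$ variables. We call it an *$\epsilon$-embedding* if
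$$(1-\epsilon)\|p-q\|\le\|\Phi p-\Phi q\|\le(1+\epsilon)\|p-q\|\qquad(p,q\in\mathcal M^*).$$
An $\epsilon$-embedding preserves lengths of curves, and hence geodesic distances, within the same factors.

For a manifold with volume $V$ and reach $\tau$, define the *complexity*
$$h(\mathcal M)=K+\log_+\frac V{\omega_K\tau^K},$$
where $\omega_K$ is the volume of the unit ball in $\mathbb R^K$ and $\log_+=\max\{\log,0\}$. The theorem of [12] embeds $\mathcal M$ using $O(\epsilon^{-2}h(\mathcal M))$ measurements.

Let $h_j=h(\mathcal M_j)$ and $b_j=\log(1+\beta_j\tau_j)$. Sort the two lists separately as $h_{(1)}\ge\dots\ge h_{(J)}$ and $b_{(1)}\ge\dots\ge b_{(J)}$. We will show that the cost of fusion is governed by
$$\Gamma=\frac1J\Big(\sum_{i=1}^J\sqrt{\frac{e_i}i}\Big)^2,\qquad e_i=h_{(i)}+K\min\{i,b_{(i)}\}. \tag{6}$$

### 4.1 Sufficient measurements

The Gaussian width of a bounded set is $w(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$, with $g$ standard normal. Let $U(\mathcal M)$ be the set of unit secants $(p-q)/\|p-q\|$ of $\mathcal M$. We use two standard facts about a set $U$ of unit vectors.

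- Gordon's theorem [14], with Gaussian concentration, states that for Gaussian $\Phi$ and $t\ge0$,
$$P\Big(\sup_{u\in U}\big|\|\Phi u\|-1\big|>\frac{w(U)+1+t}{\sqrt M}\Big)\le2e^{-t^2/2}. \tag{7}$$
- Dudley's inequality [15] states that $w(U)\le C\int_0^1\sqrt{\log\mathcal N(U,\delta)}\,d\delta$, where $\mathcal N(U,\delta)$ is the least number of balls of radius $\delta$ that cover $U$.

**Lemma 4.1.** *For $0<\delta\le1$, a compact manifold of reach $\tau$ has a geodesic $\delta\tau$-net $Z$ with $\log|Z|\le h(\mathcal M)+K\log(8/\delta)$.*

*Proof.* Take a maximal geodesically $\delta\tau$-separated set. By (3), the Euclidean balls of radius $\delta\tau/4$ about its points are disjoint. A ball of radius $s\le\tau/4$ centered on $\mathcal M$ meets $\mathcal M$ in volume at least $\omega_Ks^K(1-s^2/4\tau^2)^{K/2}\ge\omega_K(s/2)^K$; see [4, 10]. Comparing volumes gives the claim. ∎

The next proof adapts the division into short and long chords used in [9, 10, 11, 12].

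**Lemma 4.2.** *For every set $S$ of $m\ge1$ sensors,*
$$w(U(\mathcal M_S))^2\le C\Big(\max_{j\in S}h_j+K\min\big\{m,\max_{j\in S}b_j\big\}+K\log L\Big).$$

*Proof.* We first prove the bound with $m$ in place of the minimum. Choose $k\in S$ with the smallest reach $\tau=\tau_k$, and let $0<\delta\le1/4$. Take a $\delta^2\tau/L^3$-net of $\mathcal M_k$ from Lemma 4.1 and lift it to a set $Z\subset\mathcal M_S$. Given distinct $p,q\in\mathcal M_S$, let $p',q'\in Z$ be their net points and let $u$ be their unit secant.

Suppose that $d_k(p,q)\ge\delta\tau/L$. By (3), every $j\in S$ has $\|p_j-q_j\|\ge2\delta\tau/(\pi L^2)$, whereas $\|p_j-p_j'\|$ and $\|q_j-q_j'\|$ are at most $\delta^2\tau/L^2$. Therefore
$$\|(p-q)-(p'-q')\|\le\pi\delta\|p-q\|,$$
and $u$ is within $2\pi\delta$ of the unit secant of $p',q'$.

Suppose instead that $d_k(p,q)<\delta\tau/L$. Then $d_j(p,q)$ and $d_j(p,p')$ are at most $\delta\tau_j$ for every $j\in S$. By Lemma 2.2, $p_j-q_j$ is within $\frac32\delta\|p_j-q_j\|$ of $T_{p_j'}\mathcal M_j$. Hence $u$ is within $\frac32\delta$ of the unit ball of the $mK$-dimensional space $\bigoplus_{j\in S}T_{p_j'}\mathcal M_j$.

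Together the two cases give
$$\mathcal N(U(\mathcal M_S),7\delta)\le|Z|^2+|Z|(3/\delta)^{mK}.$$
Dudley's inequality yields $w(U(\mathcal M_S))^2\le C(h_k+mK+K\log L)$. For an ensemble with a single component, this is the known bound
$$w(U(\mathcal M))^2\le Ch(\mathcal M). \tag{8}$$

For the other half of the minimum, choose $k\in S$ to maximize $1/\tau_k+\beta_k=e^{b_k}/\tau_k$. Corollary 2.2 gives $1/\tau_S\le L^4e^{b_k}/(\sqrt m\,\tau_k)$. The volume of $\mathcal M_S$ is at most $(L\sqrt m)^K$ times that of $\mathcal M_k$. The factors $\sqrt m$ cancel, so
$$h(\mathcal M_S)\le h_k+Kb_k+5K\log L.$$
Now apply (8) to $\mathcal M_S$. ∎

We now pass from the worst sensor to the average in (6).

**Theorem 4.1.** *Let $0<\epsilon,\nu<1$. A Gaussian matrix is an $\epsilon$-embedding of $\mathcal M^*$ with probability at least $1-\nu$, provided that*
$$M\ge C\epsilon^{-2}\big(L^5\Gamma+\log(1/\nu)\big).$$
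*If $M\le N^*$, the same holds for $\sqrt{N^*/M}$ times the orthogonal projection onto a uniformly random $M$-dimensional subspace.*

*Proof.* We show that $w(U(\mathcal M^*))^2\le CL^4\log(2L)\,\Gamma$.

Put $n=\lceil J/2\rceil$. Among the $n$ sensors with the smallest $h_j$, let $k$ be one with the smallest reach $\tau=\tau_k$. The first $n$ terms of (6) show that $h_k\le h_{(n)}\le2\Gamma$. At least $J/2$ sensors have reach at least $\tau$. Writing $d=d_k(p,q)$ and using (3), we obtain
$$\|p-q\|\ge\frac{\sqrt J}{3L}\min\{d,\tau\},\qquad\|p_j-q_j\|\le Ld\quad\text{for all }j. \tag{9}$$
Let $U_{\rm far}$ and $U_{\rm near}$ be the sets of unit secants of pairs with $d\ge\tau$ and $d<\tau$, respectively. Both are symmetric about the origin, so the width of their union is at most the sum of their widths.

For $U_{\rm far}$, lift a $\delta\tau/L^2$-net $Z$ of $\mathcal M_k$, where $\delta<1/6$. By (9), moving both endpoints to the net changes $p-q$ by at most $6\delta\|p-q\|$. Thus $\mathcal N(U_{\rm far},12\delta)\le|Z|^2$, and
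$$w(U_{\rm far})^2\le C(h_k+K\log L)\le C\log(2L)\,\Gamma.$$

For $u\in U_{\rm near}$, (9) gives $\|u_j\|\le3L^2/\sqrt J$ for every $j$. Define the rank of a sensor to be the smaller of its positions in the two sorted lists. For $1\le2^l\le J$, let $S_l$ contain the sensors with rank in $[2^l,2^{l+1})$. Then $|S_l|\le2^{l+1}$, and every $j\in S_l$ has $h_j\le h_{(2^l)}$ and $b_j\le b_{(2^l)}$. For nonempty $S_l$, Lemma 4.2 gives
$$w(U(\mathcal M_{S_l}))^2\le C\log(2L)\,e_{2^l}.$$
The restriction of $u$ to $S_l$ is a unit secant of $\mathcal M_{S_l}$ multiplied by a scalar between $0$ and $3L^2\sqrt{2^{l+1}/J}$. Summing over the blocks,
$$w(U_{\rm near})\le CL^2\sqrt{\frac{\log(2L)}J}\sum_l\sqrt{2^le_{2^l}}.$$
The sequence $e_i/i$ is nonincreasing, so $\sqrt{2^le_{2^l}}\le2\sum_{2^{l-1}<i\le2^l}\sqrt{e_i/i}$. This proves the width bound, and (7) proves the Gaussian case.

For the last claim, let $\Phi$ be Gaussian and put $Q=(\Phi\Phi^T)^{-1/2}\Phi$. Then $Q$ has uniformly random orthonormal rows and is independent of $\Phi\Phi^T$. Hence $\mathbb E[\Phi^T\Phi\mid Q]=(N^*/M)Q^TQ$. The quantity $D(\Phi)=\sup_{u\in U(\mathcal M^*)}|\|\Phi u\|^2-1|$ is convex in $\Phi^T\Phi$. For $s\ge1$, Jensen's inequality and (7) give
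$$\big\|D(\sqrt{N^*/M}\,Q)\big\|_{L^s}\le\|D(\Phi)\|_{L^s}\le C(x+x^2),\qquad x=\frac{w(U(\mathcal M^*))+\sqrt s}{\sqrt M}.$$
Markov's inequality with $s=\max\{1,\log(1/\nu)\}$ completes the proof. ∎

Since $\sum_{i\le J}i^{-1/2}\le2\sqrt J$, we always have
$$\Gamma\le4\big(h_{(1)}+K\min\{J,b_{(1)}\}\big).$$
Thus, when $L$, the $h_j$ and the $b_j$ are bounded, the number of measurements depends on neither $J$ nor the ambient dimensions.

The theorem also discounts badly conditioned sensors. As an example, consider the closed unit-speed curves
$$\gamma_n(t)=n^{-1/2}\big(4^{-k}e^{\mathrm i4^kt}\big)_{k=0}^{n-1},\qquad t\in\mathbb R/2\pi\mathbb Z. \tag{10}$$
The curvature of $\gamma_n$ lies between $4^{n-1}/\sqrt n$ and $4^n$. Its first coordinate shows that points at geodesic distance $d$ are at Euclidean distance at least $2d/(\pi\sqrt n)$. By Lemma 2.3 with $\rho=4^{-n}$, its reach is at least $8^{-n}$.

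Align one copy of $\gamma_J$ with $J-1$ unit circles by arc length. Then $h_{(1)}=O(J)$ and the other complexities are $O(1)$, so $\Gamma=O(1)$. However, the joint curve has length $2\pi\sqrt J$ and curvature at least $4^{J-1}J^{-3/2}$, so $h(\mathcal M^*)\ge cJ$. Here the bound of [12] requires order $J/\epsilon^2$ measurements, while Theorem 4.1 requires $O(1/\epsilon^2)$.

### 4.2 Necessary measurements

We begin with a converse to (7). It follows from standard decoupling and comparison arguments, and we include the proof for completeness.

**Lemma 4.3.** *There is an absolute constant $C_1$ with the following property. Let $U$ be a set of unit vectors with $w(U)\ge C_1$, and let $0<\epsilon\le1/2$. If a Gaussian matrix satisfies $\sup_{u\in U}|\|\Phi u\|-1|\le\epsilon$ with probability at least $0.9$, then $M\ge c\,w(U)^2/\epsilon^2$.*

*Proof.* Let $\Phi'$ be an independent copy of $\Phi$, and put $\Phi_\pm=(\Phi\pm\Phi')/\sqrt2$. With probability at least $0.7$, the stated inequality holds for all of $\Phi$, $\Phi_+$ and $\Phi_-$. In that case
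$$X_u:=\sqrt M\langle\Phi u,\Phi'u\rangle=\tfrac12\sqrt M\big(\|\Phi_+u\|^2-\|\Phi_-u\|^2\big)\le2\epsilon\sqrt M\qquad(u\in U).$$
We can therefore fix a $\Phi$ that satisfies the inequality and for which $\sup_uX_u\le2\epsilon\sqrt M$ has conditional probability greater than $1/2$. Now $X$ is a centered Gaussian process with variances at most $9/4$. Gaussian concentration gives $\mathbb E\sup_uX_u\le2\epsilon\sqrt M+C$.

Multiplying on the right by the projection onto $v^\perp$ shows that
$$\|X_u-X_v\|_{L^2}=\|(\Phi u)u^T-(\Phi v)v^T\|_F\ge\tfrac12\sqrt{1-\langle u,v\rangle^2}\ge\tfrac1{\sqrt8}\min_\pm\|u\pm v\|.$$
The centered process $Y_u=|\langle g,u\rangle|-\sqrt{2/\pi}$ satisfies $|Y_u-Y_v|\le\min_\pm|\langle g,u\pm v\rangle|$. Its increments thus have subgaussian norm at most $C\|X_u-X_v\|_{L^2}$. Under this condition, Talagrand's comparison inequality [15, Section 8.6] states that $\mathbb E\sup Y_u\le C\,\mathbb E\sup X_u$. Hence $w(U)-1\le C(\epsilon\sqrt M+1)$, which proves the claim when $C_1$ is large. ∎

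**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Fix $K$, $J$ and numbers*
$$\bar h_1\ge\dots\ge\bar h_J\ge C_0K\log(2K),\qquad\bar b_1\ge\dots\ge\bar b_J\ge0,$$
*and let $\bar\Gamma$ be the value of (6) for these lists. There is a joint manifold with $L\le3$, $h_j\le\bar h_j$ and $b_j\le\bar b_j$ such that, for every $0<\epsilon\le1/2$, a Gaussian matrix is an $\epsilon$-embedding with probability at least $0.9$ only if*
$$M\ge c\,\bar\Gamma/\epsilon^2.$$
*If all $\bar b_j=0$, the alignment is isometric.*

*Proof.* We have $\sqrt{\bar\Gamma}\le A_1+A_2$, where
$$A_1=\frac1{\sqrt J}\sum_j\sqrt{\bar h_j/j},\qquad A_2=\sqrt{\frac KJ}\sum_j\sqrt{\min\{1,\bar b_j/j\}}.$$
We give one construction for each term.

In both, $\mathcal M^*$ is the $K$-fold product of a joint curve $\mathcal C$, up to a permutation of coordinates. Let $T(\cdot)$ denote the set of unit tangent vectors. These are limits of unit secants, and $K^{-1/2}(u^1,\dots,u^K)\in T(\mathcal C^K)$ whenever $u^1,\dots,u^K\in T(\mathcal C)$. Therefore
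$$w(U(\mathcal M^*))\ge w(T(\mathcal M^*))\ge\sqrt K\,w(T(\mathcal C)). \tag{11}$$
We also use Sidon's inequality [16] for finite sums with real coefficients,
$$\sup_t\sum_ka_k\cos(4^kt+\phi_k)\ge\frac12\sum_k|a_k|. \tag{12}$$
It follows by averaging against the Riesz product $\prod_k(1+\operatorname{sgn}(a_k)\cos(4^kt+\phi_k))$. Finally, put $I_0=\{0\}$ and $I_l=\{2^{l-1},\dots,2^l-1\}$ for $l\ge1$, so that $|I_l|\ge2^{l-1}$.

*First construction.* Let $n_j$ be the largest power of two not exceeding $\bar h_j/(6K)$. Let $\mathcal M_j$ be the $K$-fold product of the curve $\gamma_{n_j}$ in (10), and align the components by their common parameters. This alignment is isometric. Since $\omega_K\ge(2/\sqrt K)^K$, for large $C_0$ we have $n_j\ge1$ and
$$h_j\le K+K\log(\pi\sqrt K)+Kn_j\log8\le\bar h_j.$$

The unit tangent $u(t)$ of $\mathcal C$ satisfies
$$\langle g,u(t)\rangle=\sum_k\sigma_k(\xi_k\cos4^kt+\xi_k'\sin4^kt),\qquad\sigma_k^2=\frac1J\sum_{j:\,n_j>k}\frac1{n_j},$$
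with independent standard normal $\xi_k,\xi_k'$. Let $m_l$ count the sensors with $n_j=2^l$. For $k\in I_l$ we have $\sigma_k^2\ge m_l/(2^lJ)$, so (12) gives
$$w(T(\mathcal C))\ge c\sum_k\sigma_k\ge\frac c{\sqrt J}\sum_l\sqrt{2^lm_l}.$$
A sum of $j^{-1/2}$ over $m_l$ distinct indices is at most $2\sqrt{m_l}$. Hence $\sum_j\sqrt{n_j/j}\le2\sum_l\sqrt{2^lm_l}$. Since $n_j\ge\bar h_j/(12K)$, inequality (11) yields
$$w(U(\mathcal M^*))\ge w(T(\mathcal M^*))\ge cA_1. \tag{13}$$

*Second construction.* Let every component be the product of $K$ unit circles, so that $\tau_j=1$ and $h_j\le\bar h_j$. Call $j$ *active* if $j\ge2$ and $\bar b_j\ge2$. For active $j$, now let $n_j$ be the largest power of two not exceeding $\bar b_j/2$, and let $m_l$ count the active sensors with $n_j=2^l$. Assign to these $m_l$ sensors indices $k_j\in I_l$, spread as evenly as possible.

For active $j$, let $\psi_j$ act on each angle by
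$$\theta_j(t)=t+\tfrac12\,4^{-k_j}\sin(4^{k_j}t).$$
For the other sensors put $\theta_j(t)=t$. Since $\frac12\le\theta_j'\le\frac32$, we have $L\le3$. For active $j$ we have $\beta_j\le4^{k_j}/2$, so $b_j\le2n_j\le\bar b_j$. The other sensors have $b_j=0$.

The velocity $z(t)=(\mathrm i\theta_j'(t)e^{\mathrm i\theta_j(t)})_j$ of $\mathcal C$ has norm at most $\frac32\sqrt J$, and $|z_j(t)-z_j(s)|\ge|\theta_j'(t)-\theta_j'(s)|$. By the Sudakov–Fernique inequality [15], decreasing the increments of a centered Gaussian process cannot increase its expected supremum. Let $\mu_k$ count the active sensors with $k_j=k$. Using (12),
$$w(T(\mathcal C))\ge\frac2{3\sqrt J}\,\mathbb E\sup_t\sum_jg_j\theta_j'(t)\ge\frac c{\sqrt J}\sum_k\sqrt{\mu_k}\ge\frac c{\sqrt J}\sum_l\min\{m_l,\sqrt{2^lm_l}\}.$$
The last step holds because the indices are spread evenly over each $I_l$.

The sensors counted by $m_l$ contribute at most $\min\{m_l,4\sqrt{2^lm_l}\}$ to the sum defining $A_2$. The inactive sensors contribute at most $\sqrt{K/J}\,(1+2\sqrt{2J})\le4\sqrt K$ to $A_2$ itself. By (11),
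$$w(U(\mathcal M^*))\ge c(A_2-4\sqrt K).$$

Note that $A_1\ge\sqrt K$. Use the first construction if $A_2\le8A_1$, and the second otherwise. In either case $w(U(\mathcal M^*))\ge c\sqrt{\bar\Gamma}$, with $c$ independent of $C_0$. Since $\bar\Gamma\ge\bar h_J\ge C_0\log2$, Lemma 4.3 applies once $C_0$ is large. ∎

Some dependence on $L$ in Theorem 4.1 is unavoidable. If the alignment is unrestricted, fusion can cost as much as compressing each sensor separately.

**Proposition 4.1.** *For any alignment, Theorem 4.1 holds with $\sum_jh_j$ in place of $L^5\Gamma$. Conversely, let $K\ge2$ and let the $\bar h_j$ be as in Theorem 4.2, with $C_0$ large enough. Some joint manifold with $h_j\le\bar h_j$ requires $M\ge c\epsilon^{-2}\sum_j\bar h_j$, in the sense of that theorem.*

*Proof.* Let $Z_j=\sup_{u\in U(\mathcal M_j)}\langle g_j,u\rangle$, where $g_j$ is the $j$th block of $g$. By Cauchy–Schwarz, every $u\in U(\mathcal M^*)$ has $\langle g,u\rangle\le(\sum_jZ_j^2)^{1/2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z_j\le1$. Hence (8) yields $w(U(\mathcal M^*))^2\le C\sum_jh_j$, which proves the first claim.

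For the converse, take the components of the first construction above, and let $\mathcal P$ be their Cartesian product. The case $J=1$ of (13) gives $w(T(\mathcal M_j))^2\ge c\bar h_j$. The set $T(\mathcal P)$ contains $(t_ju_j)_j$ whenever $u_j\in T(\mathcal M_j)$ and $\sum_jt_j^2=1$. Choosing $t_j$ proportional to $w(T(\mathcal M_j))$ shows that $w(U(\mathcal P))^2\ge c\sum_j\bar h_j$.

Choose a finite subset of $\mathcal P$ whose unit secants have width greater than $w(U(\mathcal P))/2$. After a small perturbation, its points have distinct coordinates in every factor. On a connected manifold of dimension at least two, any finite list of distinct points can be carried to any other list of the same length by a diffeomorphism. Hence some joint manifold contains this finite set, and Lemma 4.3 applies. ∎

## 5 Discussion

The conditioning of a joint manifold depends on the alignment as well as on the components. An alignment can add curvature, and it can bring distant points close together. Theorem 2.1 quantifies both effects. When they are controlled, the reach grows at least like $\sqrt J$, which offsets the growth in volume and removes the number of sensors from the cost of fusion.

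Several questions remain. We have not found the exact worst case in (4) when the second term dominates, and we have not optimized the powers of $L$. The lower bounds of Section 4 concern Gaussian matrices and complexity budgets of at least $C_0K\log(2K)$; linear maps adapted to the manifold may need fewer rows. Finally, our results concern manifolds without boundary, and an extension would have to account for how the alignment bends the boundary.
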